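\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,array}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{remark}[Lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Averages with missing observations: Periodic gaps are the only obstacle to recovering a discrete record at the Landau rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Missing observations add to the error of a weighted average, unless they can be reconstructed from the rest of the record. For a record indexed by the integers, stable reconstruction requires the fraction of times reported to be at least the measure of the spectrum, the Landau rate. When the spectrum has several bands this is not sufficient, and specially constructed sampling patterns have been used to attain the rate. We show that periodicity of the gaps is the only further obstacle. First, a fixed set of reporting times permits stable recovery for every closed spectrum of measure less than $a$ if and only if it has lower uniform density at least $a$ within every arithmetic progression. Second, for every stationary ergodic reporting process, we express the interpolation error of a series with a flat spectrum on any measurable set exactly in terms of periodic patterns. No independence between reporting times, mixing, or positive entropy is assumed. If such a process has no periodic component and is independent of the series, a stationary series with spectral density $f$ is recovered without error exactly when the availability is at least the measure of $\{f>0\}$. Third, when each station record in a network has a closed spectrum of measure below the corresponding threshold, the average with complete reporting is recovered exactly, even if reporting depends on the field. The results concern one-dimensional records, and the stability constants are not explicit.
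\end{abstract}

\section*{Keywords}
Missing observations; Universal sampling; Landau density; Stationary processes; Optimal interpolation; Arithmetic progressions

\section{Introduction}

Averages of rainfall, temperature, and other geophysical variables are formed from station records that contain gaps \cite{Kagan,Seshadri}. Let $r_i(t)$ be the value at site $i$ and time $t$, and $\beta_i$ the weight of the site. The target is the average with complete reporting, $\bar r(t)=\sum_i\beta_ir_i(t)$, and a common estimate rescales the weights of the sites that report at time $t$. Seshadri and Pal Majumder \cite{SPM} analyze the variance of this ratio when sites report independently with availability $\alpha$. In their first-order formula the contribution of missing data scales with $\frac{1-\alpha}{\alpha}W_2$, where $W_2=\sum_i\beta_i^2$. They leave open persistent outages, clustered gaps, and reporting that depends on the field.

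Behind such calculations lies the question of how much of this contribution is unavoidable, and which features of the gaps decide it. The ratio makes no use of what a station reports at other times. Kolmogorov \cite{Kolmogorov} determined when one missing value of a stationary series can be interpolated without error. Here a positive fraction of the values is missing, in an arbitrary arrangement, and we ask when they can all be restored.

The relevant property of the series is its bandwidth $b$, the measure of its spectrum in the frequency circle $\TT=\mathbb R/\Z$. For a single band, reporting times of lower uniform density greater than $b$ permit stable recovery \cite{Beurling}. For general spectra, Landau \cite{Landau} proved that density at least $b$ is necessary. Already for two bands, however, density gives no sharp sufficient condition \cite{OU15}. A station that reports on alternate days cannot see a slow signal multiplied by $1-(-1)^t$, however small its bandwidth.

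Olevskii and Ulanovskii \cite{OU08} discovered \emph{universal} sampling sets, which work for all compact spectra of measure below their density, and Matei and Meyer \cite{MM} showed that simple quasicrystals are of this kind. Recent constructions for the related property of universal completeness are given in \cite{BFLT}. Among random patterns, determinantal processes matched to the spectrum are complete at the critical density \cite{Lyons,Ghosh}, and independent erasures are studied in \cite{Tulino}. These results use a particular structure of the pattern, whereas the gaps in an observing network are not ours to choose. Characterizations of all universal patterns are known in finite settings. In a cyclic group of prime order every pattern is universal, by Chebotarev's theorem \cite{Tao}, and for prime-power order the criterion is even distribution over residue classes \cite{OSW}. At bandwidth zero, the Skolem--Mahler--Lech theorem \cite{Lech} says that the zeros of a linear recurrence form finitely many arithmetic progressions and a finite set. To our knowledge, no corresponding characterization has been published for subsets of $\Z$ and spectra of positive measure.

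We obtain one in terms of a single number. For a fixed set $\Lambda\subset\Z$ of reporting times, which we call a calendar, the \emph{periodic availability} is
\begin{equation}
\alpha_*(\Lambda):=\inf_{q\ge1}\ \lim_{L\to\infty}\ \min_{n\in\Z}\ \frac{\#\{0\le j<L:\ n+jq\in\Lambda\}}{L}.
\label{eq:astar-fixed}
\end{equation}
The limit exists by superadditivity, and the term $q=1$ is the usual lower uniform density.

For random reporting, let $\PP$ be a law for the indicators $(s(t))_{t\in\Z}$ that is invariant under the time shift $T$. Write $A=\{s(0)=1\}$ and $\alpha=\PP(A)$. An event $B$ is \emph{periodic} if $T^{-q}B=B$ for some $q\ge1$; events that differ by a null set are identified throughout. The periodic availability is then
\begin{equation}
\alpha_*:=\inf\{\PP(A\mid B):\ B\text{ periodic},\ \PP(B)>0\}.
\label{eq:astar}
\end{equation}
In both settings it is the availability at the worst phase of the worst cycle. We say that reporting has \emph{no periodic component} if all periodic events have probability zero or one, and then $\alpha_*=\alpha$.

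The main contributions are as follows:
\begin{enumerate}
\item A calendar permits stable recovery for every closed spectrum of measure less than $a$ if and only if $\alpha_*(\Lambda)\ge a$. This characterizes the universal sampling subsets of $\Z$ (Theorem~\ref{thm:fixed}).
\item For every stationary ergodic reporting process and every measurable spectrum, the interpolation error of the series with flat spectral density is a supremum over periodic events (Theorem~\ref{thm:formula}).
\item If such reporting is independent of the series, all series with a spectral density of bandwidth $b$ are recoverable if and only if $b\le\alpha_*$. With no periodic component, each such series is recoverable if and only if $b\le\alpha$ (Corollary~\ref{cor:threshold}).
\item If each station record has a closed spectrum of measure less than its periodic availability, the contribution of missing data to a weighted spatial average can be removed entirely, whatever the dependence between reporting and the field (Corollary~\ref{cor:network}).
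\end{enumerate}

The central step, Proposition~\ref{prop:rigid}, says that two stationary families of sequences with separated spectra can have complementary supports only if these supports are periodic. Its proof descends from Szeg\H{o}'s argument that a finitely valued sequence with a spectral gap is periodic \cite{Szego}; see \cite{BSW} for stationary processes. In our setting the pattern itself is not assumed to have a spectral gap. We create one by multiplying sequences attached to two different realizations. Other borrowed ideas are credited where they are used.

Section~\ref{sec:stationary} treats stationary reporting, and Section~\ref{sec:fixed} deduces the result for fixed calendars. Section~\ref{sec:averages} returns to weighted averages and gives examples, and Section~\ref{sec:discussion} discusses limitations. The longer proofs are in Appendices~\ref{app:tools}--\ref{app:fixed}.

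\section{Stationary reporting: an exact formula for the error}
\label{sec:stationary}

Throughout this section $\PP$ is stationary and ergodic. We describe what a pattern fails to see and what it sees redundantly, and then show that both can occur together only through periodicity.

\subsection{Invisible sequences and checks}

For $x\in\ell^2(\Z)$ write $x(n)=\int_\TT\hat x(\theta)e^{2\pi in\theta}\,d\theta$. For a measurable $E\subset\TT$, of measure $|E|$, let $H_E$ be the space of sequences with $\hat x=0$ almost everywhere outside $E$. We write $E^\eta$ for the closed $\eta$-neighborhood of $E$, $\delta_n$ for the unit sequence at $n$, and $\Pi_{\cU}$ for the orthogonal projection onto a closed subspace $\cU$. A calendar determines two spaces,
\[
\cV(\Lambda,E):=\{x\in H_E:\ x=0\text{ on }\Lambda\},\qquad
\cW(\Lambda,E):=\cV(\Lambda^c,E^c).
\]
The first consists of the \emph{invisible} sequences. The second consists of the \emph{checks}, which are supported on the reporting times and orthogonal to every sequence with spectrum in $E$.

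Any event $B$ defines a random calendar $\Lambda_B(\omega)=\{n:T^n\omega\in B\}$, and $\Lambda_A$ is the actual one. We abbreviate $\cV(\Lambda_B,E)$ to $\cV(B,E)$, and similarly for $\cW$, and set
\begin{equation}
\mathcal E(B,E):=\E\,\|\Pi_{\cV(B,E)}\delta_0\|^2 .
\label{eq:error}
\end{equation}
The norm in Eq.~\eqref{eq:error} is the distance in $L^2(E)$ from the constant $1$ to the span of $\{e^{2\pi in\theta}:n\in\Lambda_B\}$. Thus $\mathcal E(B,E)$ is the mean squared error of the best linear interpolation, from the times $\Lambda_B$, of an independent series with spectral density $\mathbf 1_E$.

A \emph{stationary subspace} is a measurable family of closed subspaces $\cU(\omega)\subset\ell^2(\Z)$ with $\cU(T\omega)=\{x(\cdot+1):x\in\cU(\omega)\}$. Both $\cV(B,E)$ and $\cW(B,E)$ are examples. Its \emph{support} is the event $\supp\cU=\{\Pi_{\cU}\delta_0\ne0\}$. The calendar of this event is the set of times at which some member of $\cU$ is nonzero.

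\subsection{Why only periodic patterns matter}

A sequence with a spectral gap can be predicted very accurately from a long stretch on one side. We need a predictor that avoids any prescribed small fraction of that stretch.

\begin{Lemma}[Prediction that avoids a sparse set]
\label{lem:filter}
Let $G\subset\TT$ be a nonempty open arc. There are $\varepsilon\in(0,1)$ and $K>1$ such that, whenever $h\in\ell^2(\Z)$ has $\hat h=0$ on $G$, $L\ge1$, and $U\subset\{1,\dots,L\}$ has at most $\varepsilon L$ elements,
\begin{equation}
|h(n)|\le 2e^{-\varepsilon L}\|h\|+K^L\max_{1\le j\le L,\ j\notin U}|h(n+j)|
\qquad(n\in\Z).
\label{eq:filter}
\end{equation}
If $G=-G$, the same holds with $n-j$ in place of $n+j$.
\end{Lemma}

\begin{Proposition}[Complementary supports are periodic]
\label{prop:rigid}
Let $F,F'\subset\TT$ be measurable sets at positive distance, and let $\cU\subset H_F$ and $\cU'\subset H_{F'}$ be stationary subspaces. If $\supp\cU$ and $\supp\cU'$ are complementary events, then they are periodic.
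\end{Proposition}

Both proofs are in Appendix~\ref{app:rigid}. For the proposition, take $x$ from $\cU$ in one realization and $y$ from $\cU'$ in another. The product $x\bar y$ has a spectral gap, and vanishes wherever the two patterns agree. If they have nearly agreed for a long time, the product must be tiny at the next step. A new disagreement is then possible only at one of the rare times where a subspace is unusually weak. Lemma~\ref{lem:filter} tolerates these rare times, so the agreement continues indefinitely.

Invisible sequences and checks have adjacent spectra, $E$ and $E^c$. The next lemma allows us to separate them without changing the supports.

\begin{Lemma}[Supports do not change as the bands move]
\label{lem:stable}
For small $\eta>0$, let $F_\eta$ be a union of $\nu$ disjoint arcs $I_1(\eta),\dots,I_\nu(\eta)$, which either all increase or all decrease with $\eta$. For every event $B$, the event $\supp\cV(B,F_\eta)$ is the same for all sufficiently small $\eta>0$.
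\end{Lemma}

\subsection{The error formula and the threshold}

\begin{Theorem}[Exact interpolation error]
\label{thm:formula}
For every stationary ergodic reporting process on $\Z$ and every measurable $E\subset\TT$,
\begin{equation}
\mathcal E(A,E)=\sup_{B\ \mathrm{periodic}}\big\{\mathcal E(B,E)-\PP(A\setminus B)\big\}.
\label{eq:formula}
\end{equation}
\end{Theorem}

Lemma~\ref{lem:stable} and the theorem are proved in Appendix~\ref{app:formula}. Each term on the right has a simple meaning. Suppose all values on a periodic calendar are supplied free of charge. The remaining reports can then lower the error by at most their density. The theorem says that the best of these elementary lower bounds is exact.

\begin{remark}[The periodic terms are explicit]
If $\Lambda_B$ is a random translate of $J+q\Z$, with $J\subset\{0,\dots,q-1\}$, then
\[
\mathcal E(B,E)=\int_0^{1/q}\dim\ker\big(e^{2\pi ijk/q}\big)_{j\in J,\ k\in K(\theta)}\,d\theta,
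\qquad K(\theta)=\{0\le k<q:\ \theta+k/q\in E\}.
\]
Indeed, $x$ vanishes on $j+q\Z$ exactly when $\sum_k\hat x(\theta+k/q)e^{2\pi ijk/q}=0$ almost everywhere. The projection onto $\cV$ therefore acts separately for each $\theta$, and averaging over the $q$ translates gives its trace.
\end{remark}

Consider now a second-order stationary series with spectral density $f\in L^1(\TT)$, independent of reporting. Its bandwidth is $b=|\{f>0\}|$. We call it \emph{recoverable} if, for almost every pattern, every centered value lies in the closed linear span of the centered reported values.

\begin{Corollary}[The threshold for recovery]
\label{cor:threshold}
Let reporting be stationary and ergodic.

(i) For every measurable $E$, $\ (|E|-\alpha)_+\le\mathcal E(A,E)\le(|E|-\alpha_*)_+$.

(ii) A series with spectral density $f$, independent of reporting, is recoverable if and only if $\mathcal E(A,\{f>0\})=0$. In particular, if $\alpha_*=\alpha$, it is recoverable if and only if $b\le\alpha$.

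(iii) For $0<b\le1$, all such series of bandwidth $b$ are recoverable if and only if $b\le\alpha_*$.
\end{Corollary}

\textbf{Proof.} The lower bound in (i) is the term $B=\emptyset$ of Eq.~\eqref{eq:formula}. For the upper bound, the squared norm in Eq.~\eqref{eq:error} is zero on $B$ and at most $|E|$ elsewhere. Hence $\mathcal E(B,E)\le|E|\,\PP(B^c)$, while $\PP(A\setminus B)\ge\alpha_*\PP(B^c)$ for periodic $B$. The equivalence in (ii) is shown at the end of Appendix~\ref{app:formula}, and with (i) it gives sufficiency in (iii).

If $b>\alpha_*$, choose $B_0$ of period $q$ with $\PP(A\mid B_0)<b$, and let $E=\{\theta:q\theta\in[-b/2,b/2]\bmod1\}$, so that $|E|=b$. The sequence $\Pi_{H_E}\delta_0$ is supported on $q\Z$, and so on the event $B_0$ it belongs to $\cV(B_0^c,E)$. Therefore $\mathcal E(B_0^c,E)=b\,\PP(B_0)$, and $\mathcal E(A,E)\ge b\,\PP(B_0)-\PP(A\cap B_0)>0$. \hfill$\square$

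\medskip
With no periodic component, $\mathcal E(A,E)=(|E|-\alpha)_+$. The error for a flat spectrum then depends on neither the arrangement of the bands nor the clustering of the gaps. By Eq.~\eqref{eq:index} below, at least one of $\cV(A,E)$ and $\cW(A,E)$ is zero. This is an analogue, for stationary patterns, of Chebotarev's theorem that every submatrix of a Fourier matrix of prime order has full rank.

\section{Fixed calendars: stable recovery}
\label{sec:fixed}

A station has one calendar, which need not be typical of any random model, and its measurements contain errors. We call $\Lambda$ \emph{stable} for $E$ if there is $K_E<\infty$ with
\begin{equation}
\sum_{n\in\Z}|x(n)|^2\le K_E\sum_{n\in\Lambda}|x(n)|^2\qquad\text{for all }x\in H_E.
\label{eq:sampling}
\end{equation}

\begin{Theorem}[Characterization of universal calendars]
\label{thm:fixed}
Let $\Lambda\subset\Z$ and $0<a\le1$. Then $\Lambda$ is stable for every closed $E\subset\TT$ with $|E|<a$ if and only if $\alpha_*(\Lambda)\ge a$.
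\end{Theorem}

Averaging over the translates of a calendar produces a stationary law, to which Section~\ref{sec:stationary} applies. The difficulty is that a single invisible sequence decays, and might leave no trace in this average. The next lemma shows that, after an arbitrarily small widening of the spectrum, it produces a positive error per unit time.

\begin{Lemma}[One invisible sequence gives many]
\label{lem:spread}
Let $F\ne\TT$ be closed, and suppose that $\cV(\Lambda,F)\ne\{0\}$. Then, for every $\eta>0$,
\[
\limsup_{R\to\infty}\ \frac1{2R+1}\sum_{|n|\le R}\|\Pi_{\cV(\Lambda,F^\eta)}\delta_n\|^2>0 .
\]
\end{Lemma}

The lemma and the theorem are proved in Appendix~\ref{app:fixed}.

\section{Weighted averages, and examples}
\label{sec:averages}

We now apply the results to each station of a finite network. The geometry, the weights, and the spatial covariance are arbitrary.

\begin{Corollary}[Removing the contribution of missing data]
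\label{cor:network}
Suppose that each record $r_i(\cdot)$ is second-order stationary, with spectral measure supported on a closed set $E_i$ containing $0$. Suppose also that, for each site, either

(a) its reporting process is stationary and ergodic, with $\alpha_*>|E_i|$, or

(b) its calendar $\Lambda_i$ satisfies $\alpha_*(\Lambda_i)>|E_i|$ almost surely.

\noindent Reporting may depend on the field in any way. Then, almost surely, the reported values determine $\bar r(t)$ exactly for every $t$, by a linear rule that uses only the weights, the calendars, and the sets $E_i$.

If the calendars in (b) are nonrandom, and the measurements have centered errors of variance at most $\sigma^2$ that are uncorrelated between sites, the rule can be chosen with mean squared error at most $K'\sigma^2W_2$. Here $K'$ depends only on the calendars and the sets $E_i$.
\end{Corollary}

\textbf{Proof.} For $\eta=1/k$, $k\ge2$, define
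\begin{equation}
\chi(n):=\frac{\sin2\pi\eta n}{2\pi\eta n},\qquad\text{so that}\qquad
\chi\in H_{[-\eta,\eta]},\quad \chi(0)=1,\quad|\chi|\le1,\quad\|\chi\|^2=\frac1{2\eta}.
\label{eq:chi}
\end{equation}
The sequence $x(n)=r_i(n)\chi(n-t)$ has $\E\|x\|^2<\infty$ and $\E|\hat x(\theta)|^2=\int|\hat\chi(\theta-\phi)|^2\,d\mu_i(\phi)$, where $\mu_i$ is the spectral measure with an atom at $0$ added for the mean. Hence $x\in H_{E_i^\eta}$ almost surely, for all $t$ and $k$. This statement involves the field alone.

For small $\eta$, Corollary~\ref{cor:threshold}(i) or Theorem~\ref{thm:fixed} gives $\cV(\Lambda_i,E_i^\eta)=\{0\}$ almost surely, a statement that involves the calendar alone. When both hold, $x$ is the only member of $H_{E_i^\eta}$ with its values on $\Lambda_i$, and $x(t)=r_i(t)$.

For a nonrandom calendar, Eq.~\eqref{eq:sampling} gives $x(t)=\sum_{n\in\Lambda_i}a_nx(n)$ with $\sum|a_n|^2\le K_{E_i^\eta}$. The coefficients $a_n\chi(n-t)$ of the measurements have absolute sum at most $(K_{E_i^\eta}/2\eta)^{1/2}$. This bounds the error variance at each site, and these variances add with weights $\beta_i^2$. \hfill$\square$

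\paragraph{Persistent outages.}
Every mixing process has no periodic component. Outages of any length, with arbitrarily slow decay of dependence, therefore have the same recovery threshold $b\le\alpha$ as independent reporting.

\paragraph{Deterministic schedules.}
Let $p$ be a nonconstant real polynomial with irrational leading coefficient, let $J\subset\TT$ be a finite union of arcs, and put $\Lambda=\{n:p(n)\in J\bmod 1\}$. By Weyl's theorem, $p(n+jq)$ is equidistributed in $j$, uniformly in $n$, so $\alpha_*(\Lambda)=|J|$. All these calendars are universal. Linear $p$ with a single arc is the simple quasicrystal construction of \cite{MM}, on the integers.

\paragraph{A weekly cycle.}
Suppose that, given a uniformly random phase, a station reports independently with probability $0.9$ on six days of the week and $0.2$ on the seventh. Then $\alpha=0.8$ but $\alpha_*=0.2$. Some series of bandwidth $0.25$ cannot be recovered, although every such series can be recovered under mixing outages with availability only $0.25$.

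\medskip
Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering\small
\caption{When missing values of a one-dimensional record can be restored.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{>{\raggedright\arraybackslash}p{0.29\linewidth}>{\raggedright\arraybackslash}p{0.43\linewidth}>{\raggedright\arraybackslash}p{0.17\linewidth}}
\hline
Reporting & Result & Where\\
\hline
Stationary, no periodic component, independent of the series & A series with a spectral density is recoverable if and only if $b\le\alpha$ & Corollary~\ref{cor:threshold}\\
Stationary and ergodic, independent of the series & Exact criterion for each spectral density; all those of bandwidth $b$ are recoverable if and only if $b\le\alpha_*$ & Theorem~\ref{thm:formula}, Corollary~\ref{cor:threshold}\\
Fixed calendar & Stable for all closed spectra of measure below $a$ if and only if $\alpha_*(\Lambda)\ge a$ & Theorem~\ref{thm:fixed}\\
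Dependent on the field & Exact recovery if the closed spectrum has measure below the periodic availability & Corollary~\ref{cor:network}\\
\hline
\end{tabular}
\end{table}

\section{Discussion and conclusions}
\label{sec:discussion}

Two ways of losing information in an incomplete record are familiar. There may be too few observations, or they may fall unevenly on the phases of a cycle, which causes aliasing. Theorems~\ref{thm:formula} and~\ref{thm:fixed} show that, for exact recovery of band-limited sequences, there is no third way. In particular, a universal calendar needs no special construction: uniform distribution in arithmetic progressions is enough.

For an observing network, this suggests recording availability by phase, such as hour of the day or day of the week, as well as overall. Clustering of gaps can make interpolation very sensitive to noise, but without a periodic component it does not move the threshold for exact recovery.

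The results have four main limitations. First, the index set is $\Z$, so they cover station records and transects, and use no information from neighboring stations. We have not proved an analogue on a two-dimensional grid, where the one-sided prediction argument does not apply as it stands. Second, exact recovery requires a spectrum that vanishes on a set of positive measure. If $f>0$ almost everywhere and $\alpha<1$, Corollary~\ref{cor:threshold} shows that some interpolation error always remains. Third, $K_E$ is obtained by compactness, and we give no bound for it. Calendars with arbitrarily long gaps, including those of independent reporting, have $\alpha_*(\Lambda)=0$ and are covered only by the results for stationary laws. Fourth, singular spectral measures are treated only through their closed support.

\appendix

\section{Tools used in the proofs}
\label{app:tools}

We count degrees of freedom per unit time by the dimension of Murray and von Neumann \cite{MvN}, and recall the few facts needed. Ergodicity is not used in this appendix. For a stationary subspace put
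\[
\dim\cU:=\E\|\Pi_{\cU}\delta_0\|^2 .
\]
This is additive over orthogonal sums, and by stationarity it vanishes only if $\cU=\{0\}$ almost surely. We have $\dim H_E=|E|$, $\dim\ell^2(\Lambda_B)=\PP(B)$, and $\dim\cV(B,E)=\mathcal E(B,E)$.

\paragraph{Rank and nullity.}
Let $X(\omega):\cU(\omega)\to\cU'(\omega)$ be a measurable family of bounded operators that is compatible with the shift. Then
\begin{equation}
\dim\cU-\dim\ker X=\dim\cU'-\dim\ker X^* .
\label{eq:rank}
\end{equation}
To see this, let $Y$ be the partial isometry in the polar decomposition of $X$, extended by zero to $\ell^2(\Z)$. The two sides are $\E\|Y\delta_0\|^2$ and $\E\|Y^*\delta_0\|^2$. They agree because stationarity gives $\E|\langle Y\delta_0,\delta_n\rangle|^2=\E|\langle Y\delta_{-n},\delta_0\rangle|^2$ for every $n$.

\paragraph{Three consequences.}
The restriction map $H_E\to\ell^2(\Lambda_B)$ has kernel $\cV(B,E)$, and its adjoint has kernel $\cW(B,E)$. Hence
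\begin{equation}
\dim\cV(B,E)-\dim\cW(B,E)=|E|-\PP(B).
\label{eq:index}
\end{equation}
The restriction map $\cV(B,E)\to\ell^2(\Lambda_{A\setminus B})$ has its kernel inside $\cV(A,E)$. Hence
\begin{equation}
\mathcal E(A,E)\ge\mathcal E(B,E)-\PP(A\setminus B).
\label{eq:easy}
\end{equation}
If $\cU\subset H_E$ and $F\subset E$, projecting $\cU$ to $H_{E\setminus F}$ gives
\begin{equation}
0\le\dim\cU-\dim(\cU\cap H_F)\le|E\setminus F|.
\label{eq:lip}
\end{equation}
In particular, $|\mathcal E(B,E)-\mathcal E(B,E')|\le|E\triangle E'|$ for all measurable $E$ and $E'$.

\section{Why complementary supports are periodic (Lemma~\ref{lem:filter} and Proposition~\ref{prop:rigid})}
\label{app:rigid}

\paragraph{The predictor.}
Choose $\sigma>0$ so small that the points $e^w$, with $|w-2\pi i\theta|\le\sigma$ and $\theta\notin G$, lie in a closed annular sector of opening less than $2\pi$. The sector has connected complement and omits the origin, so by Runge's theorem $1/z$ is uniformly approximable there by polynomials. Hence there is a polynomial $Q$, of some degree $d\ge1$, with $Q(0)=1$ and $|Q|\le\frac12$ on the sector.

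Put $M=\lfloor L/d\rfloor$, $u=\#U$, and
\[
p(t)=\prod_{k\in U}\Big(1-\frac tk\Big)=\sum_{l=0}^up_lt^l,\qquad
c(\theta)=p\Big(\frac{d}{dw}\Big)Q(e^w)^M\Big|_{w=2\pi i\theta}=\sum_{j=0}^Lc_je^{2\pi ij\theta}.
\]
Here $c_j$ is $p(j)$ times the $j$th coefficient of $Q^M$. Thus $c_0=1$, and $c_j=0$ for $j\in U$.

A product of $l$ distinct positive integers is at least $l!$, so $|p_l|\le\binom ul/l!$. For $\theta\notin G$, Cauchy's estimate bounds the $l$th derivative of $Q(e^w)^M$ by $l!\,\sigma^{-l}2^{-M}$. Therefore
\[
|c(\theta)|\le(1+1/\sigma)^u\,2^{-M}\le2e^{-\varepsilon L}\qquad(\theta\notin G),
\]
provided that $\varepsilon\{1+\log(1+1/\sigma)\}\le(\log2)/d$. Also $|p(j)|\le2^ue^L$ for $0\le j\le L$, so $\sum_j|c_j|\le K^L$ for a constant $K$ depending only on $Q$. Finally,
\[
\Big|\sum_{j=0}^Lc_jh(n+j)\Big|=\Big|\int_{\TT\setminus G}\hat h(\theta)e^{2\pi in\theta}c(\theta)\,d\theta\Big|\le2e^{-\varepsilon L}\|h\|,
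\]
which gives Eq.~\eqref{eq:filter}. The last statement of the lemma follows by reversing time.

\paragraph{Comparing two realizations.}
For the proposition, let $C=\supp\cU'$, and define
\[
g_n(\omega):=\|\Pi_{\cU(\omega)}\delta_n\|+\|\Pi_{\cU'(\omega)}\delta_n\|=g_0(T^n\omega).
\]
After an invariant null set is discarded, exactly one of the two terms is nonzero for every $n$, so $g_n>0$. Let $G$ be the open arc about $0$ whose radius is the distance between $F$ and $F'$, and take $\varepsilon$ from Lemma~\ref{lem:filter}.

For two realizations, put $\Delta=\Lambda_C(\omega)\triangle\Lambda_C(\omega')$. Suppose that $n\in\Delta$, and that $\Delta$ contains at most $\varepsilon L$ of the $L$ times immediately before $n$, or at most $\varepsilon L$ of the $L$ times immediately after $n$. We claim that
\begin{equation}
g_n(\omega)\,g_n(\omega')\le2e^{-\varepsilon L}.
\label{eq:pair}
\end{equation}
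By symmetry, assume $n\in\Lambda_C(\omega')\setminus\Lambda_C(\omega)$. Normalizing the projections of $\delta_n$ gives unit vectors $x\in\cU(\omega)$ and $y\in\cU'(\omega')$ with $x(n)=g_n(\omega)$ and $y(n)=g_n(\omega')$. The sequence $x$ vanishes on $\Lambda_C(\omega)$, and $y$ vanishes outside $\Lambda_C(\omega')$. Hence $h=x\bar y$ vanishes outside $\Delta$, and $\|h\|\le1$. Moreover,
\[
\hat h(\theta)=\int_\TT\hat x(\theta+\phi)\,\overline{\hat y(\phi)}\,d\phi=0\qquad(\theta\in G).
\]
Apply Eq.~\eqref{eq:filter}, with $U$ the set of distances from $n$ to the points of $\Delta$ in the window. The last term is zero, and Eq.~\eqref{eq:pair} follows.

\paragraph{Agreement continues indefinitely.}
Choose $\gamma>0$ with $\PP(g_0<\gamma)<\varepsilon/4$, and call $n$ \emph{weak} for $\omega$ if $g_n(\omega)<\gamma$. By the ergodic theorem, we can choose $n_0\ge1$ so that $2e^{-\varepsilon n_0}<\gamma^2$ and the set
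\[
\Omega_0=\{\omega:\ [0,n)\text{ contains at most }\varepsilon n/4\text{ weak times, for every }n\ge n_0\}
\]
has positive probability. Let $\omega,\omega'\in\Omega_0$ satisfy $\Delta\cap[0,n_0)=\emptyset$.

We show by induction that every $n\ge0$ in $\Delta$ is weak for $\omega$ or for $\omega'$. Such an $n$ is at least $n_0$. If the assertion holds for the earlier times, then $\Delta$ has at most $\varepsilon n/2$ points in $[0,n)$. Equation~\eqref{eq:pair} with $L=n$ gives $g_n(\omega)g_n(\omega')<\gamma^2$, which completes the step.

It follows that $\#(\Delta\cap[0,n))\le\varepsilon n/2$ for all $n\ge n_0$. Now suppose that $\Delta$ contains some $n\in\Z$. For all large $L$, it has at most $\varepsilon L$ points in $(n,n+L]$. Letting $L\to\infty$ in Eq.~\eqref{eq:pair} gives $g_n(\omega)g_n(\omega')=0$, which is impossible. Hence $\Delta=\emptyset$.

Thus $\Lambda_C$ takes at most $2^{n_0}$ values on $\Omega_0$, and one of them has positive probability. All translates of this value have the same probability, so there are finitely many of them, and it has a period $q$. By ergodicity, $\Lambda_C$ is almost surely one of these translates. Therefore $T^{-q}C=C$.

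\section{Why the error formula is exact (Lemma~\ref{lem:stable} and Theorem~\ref{thm:formula})}
\label{app:formula}

\paragraph{Moving the bands.}
We use division by a zero, a standard device for spaces of entire functions \cite{deBranges}. Lift each nested family of arcs to a nested family of real intervals. To $x\in H_{F_\eta}$ associate the entire function $X=(X_1,\dots,X_\nu)$ with
\[
X_j(z)=\int_{I_j(\eta)}\hat x(\theta)e^{2\pi iz\theta}\,d\theta,\qquad\text{so that}\qquad x(n)=\sum_jX_j(n).
\]
If $x$ belongs to two of the spaces $H_{F_\eta}$, both give the same $X$. Let $k(\eta)\le\nu$ be the largest $k$ for which some $x^1,\dots,x^k\in\cV(B,F_\eta)$ have $X^1\wedge\dots\wedge X^k$ not identically zero. It is invariant under the shift, and hence almost surely constant.

We claim that for every $n\notin\Lambda_B$ the space
\[
\mathcal X_\eta(n):=\{X(n):x\in\cV(B,F_\eta)\}\subset\mathbb C^\nu
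\]
has dimension exactly $k=k(\eta)$. Its dimension is at most $k$ by definition. If $k\ge1$, choose $x^1,\dots,x^k$ whose wedge product has the least possible order of vanishing at $n$. Suppose that this order is positive. After an invertible linear change we then have $X^1(n)=0$. By the Paley--Wiener theorem, each $X^1_j(z)/(z-n)$ is again the transform of a function in $L^2(I_j(\eta))$. Their sum still vanishes on $\Lambda_B$, because $n\notin\Lambda_B$. Replacing $X^1$ by $X^1/(z-n)$ lowers the order, a contradiction. This proves the claim.

The integer $k(\eta)$ is monotone and bounded, so it is constant for small $\eta>0$. For these $\eta$, the spaces $\mathcal X_\eta(n)$ with $n\notin\Lambda_B$ are nested and of equal dimension, and so they coincide. Such an $n$ is in the calendar of $\supp\cV(B,F_\eta)$ exactly when $\mathcal X_\eta(n)$ contains a vector with nonzero sum. No $n\in\Lambda_B$ is in that calendar. This proves Lemma~\ref{lem:stable}.

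\paragraph{Finding the periodic event.}
Equation~\eqref{eq:easy} is one half of Theorem~\ref{thm:formula}. For the other half, both sides of Eq.~\eqref{eq:formula} change by at most $|E\triangle E'|$ when $E$ is replaced by $E'$. It is therefore enough to treat the spectra $E^\eta$ for all small $\eta>0$, where $E\ne\TT$ is a nonempty finite union of disjoint closed arcs.

We first keep only the reports that take part in some check, and then add all the times that these reports determine. This is the construction of a cyclic flat in matroid theory \cite{BdM}. Define
\[
D:=\supp\cW(A,E^\eta),\qquad C:=\big(\supp\cV(D,E^\eta)\big)^c .
\]
Lemma~\ref{lem:stable}, applied first to $A^c$ and $(E^\eta)^c$ and then to $D$ and $E^\eta$, shows that neither event depends on $\eta$ once $\eta$ is small. By construction, $D\subset A\cap C$ and
\begin{equation}
\cW(D,E^\eta)=\cW(A,E^\eta),\qquad\cV(C,E^\eta)=\cV(D,E^\eta).
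\label{eq:flat}
\end{equation}
In particular, $\supp\cV(C,E^\eta)=C^c$.

Let $D'=\supp\cW(C,E^\eta)$. Then $D\subset D'\subset C$, so Eq.~\eqref{eq:flat} gives $\cV(D',E^\eta)=\cV(C,E^\eta)$. Also $\cW(D',E^\eta)=\cW(C,E^\eta)$, by the definition of $D'$. Equation~\eqref{eq:index} now forces $\PP(D')=\PP(C)$. Hence $\supp\cW(C,E^\eta)=C$ for every small $\eta$.

Take two small values $\eta<\eta'$. The spaces $\cV(C,E^\eta)$ and $\cW(C,E^{\eta'})$ have complementary supports, and their spectra are at distance at least $\eta'-\eta$. By Proposition~\ref{prop:rigid}, $C$ is periodic. Finally, Eqs.~\eqref{eq:index} and~\eqref{eq:flat} give
\[
\mathcal E(A,E^\eta)=\mathcal E(D,E^\eta)-\PP(A\setminus D)\le\mathcal E(C,E^\eta)-\PP(A\setminus C),
\]
which completes the proof of the theorem.

\paragraph{General spectral densities.}
It remains to prove the equivalence in Corollary~\ref{cor:threshold}(ii). Let $E=\{f>0\}$. The spectral representation identifies the centered values with the functions $e^{2\pi in\theta}\sqrt f$, which together span $L^2(E)$. The series is therefore recoverable exactly when the stationary subspace
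\[
\cU=\Big\{x\in H_E:\ \int\hat x(\theta)\sqrt{f(\theta)}\,e^{2\pi in\theta}\,d\theta=0\ \text{ for all }n\in\Lambda_A\Big\}
\]
is almost surely zero. Put $E_k=\{1/k\le f\le k\}$. Multiplication of $\hat x$ by $\sqrt f$ is a bounded invertible map from $\cU\cap H_{E_k}$ onto $\cV(A,E_k)$, so these have equal dimension by Eq.~\eqref{eq:rank}. Letting $k\to\infty$ and using Eq.~\eqref{eq:lip} gives $\dim\cU=\mathcal E(A,E)$.

\section{Why the criterion holds for every calendar (Lemma~\ref{lem:spread} and Theorem~\ref{thm:fixed})}
\label{app:fixed}

\paragraph{Many invisible sequences.}
As in Landau's method \cite{Landau}, we count sequences concentrated on an interval. Assume $\eta\le\frac12$. After a translation, there is $x\in\cV(\Lambda,F)$ with $\|x\|=1$ and $x(0)\ne0$. Take $\varepsilon$ and $K$ from Lemma~\ref{lem:filter}, for an arc disjoint from $F$.

Let $j_1<\dots<j_u$ be the times in $\{1,\dots,L\}$ at which $|x(j)|\ge(2K)^{-L}$. For large $L$ we have $u>\varepsilon L$, since otherwise Eq.~\eqref{eq:filter} would give $|x(0)|\le2e^{-\varepsilon L}+2^{-L}$. For each polynomial $p$ of degree less than $u$, define
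\[
x_p(n)=x(n)\,p(n)\,\psi(n),\qquad\psi(z)=\Big(\frac{\sin(\pi\eta z/L)}{\pi\eta z/L}\Big)^{2L}.
\]
The function $p\psi$ is bounded and square integrable on $\mathbb R$, and has exponential type at most $2\pi\eta$. Hence $x_p\in\cV(\Lambda,F^\eta)$.

Write $\bar p=\max_l|p(j_l)|$. Since $\psi\ge4^{-L}$ on $[0,L]$,
\[
\|x_p\|\ge\bar p\,(8K)^{-L}.
\]
In particular, the sequences $x_p$ form a space of dimension $u$. The nodes are distinct integers, so $\prod_{m\ne l}|j_l-j_m|\ge(l-1)!\,(u-l)!$. For $|n|\ge L$, Lagrange interpolation therefore gives
\[
|p(n)|\le\bar p\,\frac{(4|n|)^{u-1}}{(u-1)!}\le\bar p\Big(\frac{4e|n|}{L}\Big)^{L},
\qquad\text{and hence}\qquad
|p(n)\psi(n)|\le\bar p\Big(\frac{2L}{\eta^2|n|}\Big)^{L}.
\]
Fix an integer $k\ge32K/\eta^2$. The part of $x_p$ outside $[-kL,kL]$ has norm at most $\bar p\,(16K)^{-L}\le2^{-L}\|x_p\|$. Summing over an orthonormal basis of the sequences $x_p$ gives
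\[
\sum_{|n|\le kL}\|\Pi_{\cV(\Lambda,F^\eta)}\delta_n\|^2\ge\frac u2\ge\frac{\varepsilon L}2
\]
for all large $L$. This proves Lemma~\ref{lem:spread}.

\paragraph{Uniqueness for all limits of translates.}
Suppose that $\alpha_*(\Lambda)\ge a$, and let $E$ be closed with $|E|<a$. Choose $\eta$ as in Eq.~\eqref{eq:chi}, so small that $|E^{2\eta}|<a$. Following Beurling \cite{Beurling}, consider the closure $\mathcal K$ of the translates of $\Lambda$ in the compact space $\{0,1\}^\Z$.

For each $q$ and $L$, the minimum in Eq.~\eqref{eq:astar-fixed} is also a lower bound for every calendar in $\mathcal K$. For any stationary law on $\mathcal K$ and any event $B$ of period $q$,
\[
\PP(A\cap B)=\E\Big[\mathbf 1_B\,\frac1L\sum_{j=0}^{L-1}s(jq)\Big].
\]
Letting $L\to\infty$ shows that every such law has $\alpha_*\ge a$. Put $\varphi(\Lambda')=\|\Pi_{\cV(\Lambda',E^{2\eta})}\delta_0\|^2$. By Corollary~\ref{cor:threshold}(i) and the ergodic decomposition, $\E\varphi=0$ for every stationary law on $\mathcal K$.

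Let $\varphi_\ell(\Lambda')$ be the squared distance in $L^2(E^{2\eta})$ from $1$ to the span of $\{e^{2\pi in\theta}:n\in\Lambda',\,|n|\le\ell\}$. These functions are continuous on $\mathcal K$ and decrease to $\varphi$. Suppose that $\cV(\Lambda',E^\eta)\ne\{0\}$ for some $\Lambda'\in\mathcal K$. By Lemma~\ref{lem:spread}, there are $c>0$ and a sequence $R\to\infty$ along which the average of $\varphi(\Lambda'-n)$ over $|n|\le R$ is at least $c$. Any weak limit of the corresponding empirical laws is stationary, and has $\E\varphi_\ell\ge c$ for every $\ell$. Then $\E\varphi\ge c$, a contradiction. Thus $\cV(\Lambda',E^\eta)=\{0\}$ for every $\Lambda'\in\mathcal K$.

\paragraph{From uniqueness to stability.}
The functions $\varphi_\ell$, now formed with $E^\eta$, decrease to zero at every point of $\mathcal K$. By Dini's theorem, $\varphi_\ell\le\eta/2$ throughout $\mathcal K$ for some $\ell$. There are only finitely many patterns on $[-\ell,\ell]$, so the approximating coefficients can be bounded by a constant $K_1$. Applying this to each translate of $\Lambda$ gives
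\[
|y(n)|\le\sqrt{\eta/2}\;\|y\|+K_1\sum_{j\in\Lambda,\ |j-n|\le\ell}|y(j)|
\qquad(y\in H_{E^\eta},\ n\in\Z).
\]
For $x\in H_E$, take $y=x\,\chi(\cdot-n)$. Squaring, summing over $n$, and using Eq.~\eqref{eq:chi}, we obtain
\[
\|x\|^2\le\tfrac12\|x\|^2+2K_1^2(2\ell+1)^2\sum_{j\in\Lambda}|x(j)|^2 .
\]
This is Eq.~\eqref{eq:sampling}.

\paragraph{Necessity.}
This direction is Landau's bound applied on a progression. Suppose that $\alpha_*(\Lambda)<a$. Choose $q$ for which the limit $\alpha_q$ in Eq.~\eqref{eq:astar-fixed} is less than $a$, and choose $b\in(\alpha_q,a)$. Put $I=[-b/2,b/2]$ and $E=\{\theta:q\theta\in I\bmod1\}$. This set is closed and has measure $b$.

For $y\in H_I$, the sequence equal to $y(j)$ at $n+jq$, and zero elsewhere, belongs to $H_E$. If $\Lambda$ were stable for $E$, all the calendars $\Lambda^{(n)}=\{j:n+jq\in\Lambda\}$ would be stable for $I$ with the same constant, and so would their limits. Let $n_L$ attain the minimum in Eq.~\eqref{eq:astar-fixed}. A weak limit of the empirical laws of $\Lambda^{(n_L+jq)}$, $0\le j<L$, is stationary, has availability $\alpha_q$, and would have $\cV(A,I)=\{0\}$. But Eq.~\eqref{eq:index} gives $\dim\cV(A,I)\ge b-\alpha_q>0$. This completes the proof of Theorem~\ref{thm:fixed}.

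\end{document}
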